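\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\KK}{\mathbb K}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\bG}{\mathbf G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Orbit recovery of solid shapes under rigid motions\\ from autocorrelations of bounded order}
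\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When copies of an object are hidden in strong noise at unknown positions and orientations, its autocorrelations under the rigid motion group $\SE(n)$ can still be estimated. We ask how many of them are needed to identify a solid shape in the worst case.

We prove that there is an order $k$, depending only on $n$, such that \emph{every} bounded set of finite perimeter in $\R^n$ is determined up to a rigid motion by its autocorrelations of order at most $k$. No genericity, smoothness or bandlimit is assumed. In particular, every convex body is determined up to congruence by the joint law of the distances between $k$ random points in it. For two points this is a classical question of Blaschke, whose answer is negative. It follows that multi-target detection of shapes has sample complexity $O(\sigma^{2k})$ at noise level $\sigma$, for arbitrary orientations, with an exponent that does not depend on the shape or on the target accuracy.

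The proof shows that a bounded number of edge detectors fix the pose of any solid, up to a finite extension of its symmetry group. Their positions are found by combining geometric measure theory with heights in linear groups.
\end{abstract}

\section{Introduction}

\subsection{Problem setup}

Let $f:\R^n\to\R$ be an unknown signal with compact support. In the multi-target detection (MTD) model one observes
\begin{equation}\label{eq:mtd}
y=\sum_{i=1}^N f\circ g_i^{-1}+\sigma\xi ,\qquad g_i\in\SE(n),
\end{equation}
where the rigid motions $g_i$ are unknown and $\xi$ is standard Gaussian white noise. For $n=3$ this is an idealization of cryo-electron tomography (cryo-ET). When $\sigma$ is large the individual copies cannot be located, but the orbit of $f$ may still be recoverable.

We study signals that describe \emph{shapes}. The main example is the indicator function of a bounded set of finite perimeter. Such sets include all convex bodies, polyhedra, bounded Lipschitz domains and finite unions of balls.

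\subsection{Method of moments for shapes}

The autocorrelation of order $d$ integrates a product of $d$ values of $f$ over all rigid motions. For the indicator of a set, it measures the placements of a rigid configuration of $d$ points inside the set. It can be estimated from $O(\sigma^{2d})$ copies, so a bound on the order needed for uniqueness gives a bound on the sample complexity.

Balanov, Bendory and Edidin \cite{BBE} showed that the $\SO(n)$ moment of order $d$ can be extracted from $\SE(n)$ autocorrelations of order at most $d+2$. They require that $f$ be supported in a ball and have non-zero antipodal correlation on its boundary sphere. Two of the points are placed at the ends of a diameter, and this fixes the translation. Their result leaves two things open. It does not apply to other boundaries, and it does not bound the order needed for the remaining rotation problem, which is unbounded for general signals.

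\subsection{Motivating questions and main contributions}

\paragraph{Uniqueness for all shapes.} Our central question is the following.
\begin{quote}\emph{Does one fixed order of autocorrelation identify every shape, however complicated?}\end{quote}

\begin{thm}[Informal: a universal order]
There is $k=k(n)$ such that every bounded set of finite perimeter in $\R^n$ is determined up to a rigid motion, among all bounded signals with compact support, by its $\SE(n)$ autocorrelations of order at most $k$.
\end{thm}

The formal statement is Theorem~\ref{thm:main}. It also covers objects made of any number of materials with rational densities. Mixtures of $L$ species are determined at order $2Lk$ (Corollary~\ref{cor:mix}).

\paragraph{Anchoring an arbitrary boundary.} The proof answers a second question, suggested by the antipodal construction of \cite{BBE}.
\begin{quote}\emph{How much of the pose can be fixed by boundedly many points on an arbitrary boundary?}\end{quote}

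\begin{thm}[Informal: extraction of moments]
Let $f$ be Lipschitz and non-vanishing on a bounded set $E$ of finite perimeter, and zero outside it. There is a compact group $\mathsf K$, containing the symmetry group of $E$ with finite index, such that the order-$d$ moment of $f$ under $\mathsf K$ can be extracted from $\SE(n)$ autocorrelations of order at most $d+O_n(1)$.
\end{thm}

The formal statement is Theorem~\ref{thm:extract}. For a ball, $\mathsf K=\SO(n)$. For a shape without continuous symmetries, $\mathsf K$ is finite.

\paragraph{The sample complexity problem.} Consequently, $O(\sigma^{2k(n)})$ well-separated copies suffice to estimate a shape to any fixed accuracy, uniformly over sets of bounded radius and perimeter (Theorem~\ref{thm:sample}). The constant $k(n)$ produced by the proof is very large, and we do not compute it.

\paragraph{Work structure.} Section~\ref{sec:problems} states the problems and reviews earlier work. Section~\ref{sec:extract} contains the extraction and uniqueness theorems, Section~\ref{sec:sample} the statistical result, and Section~\ref{sec:outlook} applications and open questions. The proofs are in the appendices.

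\section{Problem statements}\label{sec:problems}

\paragraph{Notation.} Throughout, $n\ge2$, and $G$ is either $\SE(n)$ or the full isometry group $\mathsf E(n)$. Its bi-invariant Haar measure $dg$ is the product of Lebesgue measure on translations and the Haar probability on orthogonal parts. A \emph{signal} is a bounded measurable function $\R^n\to\R$ with compact support. We write $f_g=f\circ g$, so that $(f_g)_h=f_{gh}$. The identity component of a group $H$ is $H^\circ$, and $B(y,\varepsilon)$ is an open ball.

\subsection{Orbit recovery from autocorrelations}

\begin{definition}[Autocorrelations]
The order-$d$ autocorrelation of a signal $f$ is the continuous function
\begin{equation}
A_f^{(d)}(\tau_1,\dots,\tau_d)=\int_G f(g\tau_1)\cdots f(g\tau_d)\,dg .
\end{equation}
\end{definition}

For $G=\SE(n)$ this is the autocorrelation of \cite{BBE} with uniform rotations.

\begin{problem}[Identifiability]
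Find an order $k$ such that $A^{(d)}_f=A^{(d)}_{f'}$ for all $d\le k$ implies $f'=f_g$ almost everywhere for some $g\in G$.
\end{problem}

\subsection{Orbit recovery in the multi-target detection model}

Let $\Theta(R,P)$ be the class of indicators of subsets of $B(0,R)$ with perimeter at most $P$.

\begin{problem}[Multi-target detection of a shape]\label{prob:mtd}
Let $f\in\Theta(R,P)$ and $G=\SE(n)$. We observe \eqref{eq:mtd} on a cube of volume at most $N/\gamma$ that contains the balls $B(g_i0,R)$. The centers $g_i0$ are more than $4R$ apart, and the poses $g_i$ are otherwise arbitrary. The parameters $N$ and $\sigma$ are known. The goal is to estimate $f$ in the loss
\[
\operatorname{err}(\hat f,f)=\inf_{g\in G}\|\hat f-f_g\|_{L^1}.
\]
\end{problem}

\subsection{Assumptions on the signal}

\begin{definition}[Solids]
A \emph{solid} is a signal that takes finitely many values and whose non-zero level sets have finite perimeter. It is \emph{rational} if its values are rational. Its \emph{symmetry group} is $H=\{h\in G:f_h=f\text{ a.e.}\}$, which is compact when $f\ne0$.
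\end{definition}

\begin{remark}[A condition on the values is necessary]\label{rem:real}
Place small disjoint balls at the vertices of a regular $m$-gon, and give the $j$-th ball the density $2+\cos(2\pi j/m+\theta)$. The order-$d$ autocorrelation is a trigonometric polynomial in $\theta$ of degree at most $d$ and period $2\pi/m$. It is therefore independent of $\theta$ for $d<m$. So no universal order exists for solids with arbitrary real densities.
\end{remark}

\subsection{Prior work on recovering shapes from invariants}

\paragraph{Orbit recovery.} For translations alone, the third autocorrelation determines every compactly supported image \cite{YI}. For compact groups, the relation between moment order and sample complexity is developed in \cite{Band}, mainly for generic signals in a finite-dimensional space. The extraction theorem of \cite{BBE} carries such results over to $\SE(n)$ when the boundary is a sphere.

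\paragraph{Integral geometry.} For a convex body, $A^{(2)}$ is equivalent to the distribution of chord lengths. Blaschke asked whether this distribution determines the body, and Mallows and Clark \cite{MC} showed that it does not. Positive results concern generic polygons \cite{Wak,OH}, or data that are not averaged over rotations \cite{AB}. Gromov's reconstruction theorem \cite{Gro} recovers a metric measure space from the laws of the distance matrices of random samples of \emph{all} sizes.

\paragraph{Finite configurations.} Multisets in a finite cyclic group are determined by their autocorrelations of order at most six \cite{GM,Peb}. Pebody, Radcliffe and Scott \cite{PRS} proved that finite planar sets are determined by their subsets of at most 18 points, and conjectured a bound in every dimension. Examples of atomic configurations with equal correlations of fairly high order are given in \cite{DC}.

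\paragraph{Contribution relative to prior art.} We know of no earlier bound on the order that holds for all convex bodies. Finite multisets enter Theorem~\ref{thm:main} as the special case of sums of indicators of small balls. The continuum statement does not follow from that case by approximation, since approximation destroys the equality of autocorrelations.

Several ideas in the proof are borrowed. The use of boundary points to fix the pose comes from \cite{BBE}, and the use of the smallest enclosing ball from \cite{PRS}. Appendix~\ref{app:anchor} uses escape from subvarieties in the spirit of \cite{EMO}. Appendix~\ref{app:rich} proves an auxiliary bound on approximate symmetries of finite sets of matrices. Such bounds are studied in \cite{Mur}, and are closely related to the ``1\% problem'' of Becker and Breuillard \cite{BB}. As in \cite{BB}, the arithmetic inputs are the product formula and Breuillard's height gap theorem \cite{Br}. We combine them with dependent random choice \cite{FS}, the metric median trick \cite{HS}, and Sturm's law of large numbers \cite{Stu}.

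\section{Extraction of compact-group moments from SE(n) autocorrelations}\label{sec:extract}

\subsection{Polynomial functionals and edge detectors}

\begin{definition}[Polynomial functionals]
A \emph{polynomial functional} of degree at most $d$ is a map on signals of the form
\[
P(u)=c+\sum_{j=1}^d\int u(\tau_1)\cdots u(\tau_j)\,d\lambda_j(\tau).
\]
Here $\lambda_j$ is a finite signed measure with compact support on $(\R^n)^j$, and the marginal of $|\lambda_j|$ on each factor $\R^n$ is absolutely continuous.
\end{definition}

These functionals form an algebra, and $g\mapsto P(f_g)$ is continuous for every signal $f$. If $c=0$, then
\begin{equation}\label{eq:linear}
\int_G P(f_g)\,dg=\sum_{j=1}^d\int A_f^{(j)}\,d\lambda_j .
\end{equation}
Our basic example is the \emph{edge detector}
\begin{equation}
e_\varepsilon(u;y)=\frac1{|B(y,\varepsilon)|^2}\int_{B(y,\varepsilon)}\int_{B(y,\varepsilon)}\big(u(z)-u(z')\big)^2\,dz\,dz' .
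\end{equation}
It is non-negative and quadratic in $u$, and $e_\varepsilon(u_g;y)=e_\varepsilon(u;gy)$.

\subsection{Anchors}

Place $\dim G-\dim H$ detectors at suitable points on the boundary of a solid. Up to a negligible contribution, only finitely many poses modulo $H$ trigger all of them. The number of these poses is not bounded in terms of $n$. To reduce it, we use several rigid copies of the same array of detectors. If $S$ is the set of triggering poses and the copies are indexed by $A\subset G$, the poses that remain form the set
\begin{equation}
S[A]=\{g:gA\subset S\}=\bigcap_{a\in A}Sa^{-1}.
\end{equation}

\begin{thm}[Anchors of bounded size]\label{thm:anchor}
There is $k_0=k_0(n)$ with the following property. Let $H\subset G$ be a compact subgroup, and let $S$ be a non-empty finite union of cosets $Hs$. Then there are a non-empty set $A\subset S$ with $|A|\le k_0$, and a finite subgroup $F\subset G$ normalizing $H^\circ$, such that $S[A]\subset H^\circ F$.
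\end{thm}

The proof occupies Appendices~\ref{app:anchor} and~\ref{app:rich}.

\subsection{Extraction and uniqueness}

The results of this subsection are proved in Appendix~\ref{app:extract}.

\begin{thm}[Extraction for an arbitrary boundary]\label{thm:extract}
Let $f_0\neq0$ be a solid with symmetry group $H$. There are points $q_1,\dots,q_r$, with $1\le r\le k_0\dim G$, and a finite group $F\subset G$ normalizing $H^\circ$, such that $\mathsf K=H^\circ F$ contains $H$ and the following holds. Put
\[
W_\varepsilon(u)=\prod_{i=1}^r e_\varepsilon(u;q_i).
\]
Let $f=\varphi f_0$, where $\varphi:\R^n\to\R$ is Lipschitz and nowhere zero. Let $P$ be a polynomial functional with $P(f_\kappa)=P(f)$ for all $\kappa\in\mathsf K$. Then
\begin{equation}\label{eq:extract}
P(f)=\lim_{\varepsilon\to0^+}\frac{\int_G W_\varepsilon(f_g)P(f_g)\,dg}{\int_G W_\varepsilon(f_g)\,dg},
\end{equation}
and the denominator is positive for small $\varepsilon$.
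\end{thm}

By \eqref{eq:linear}, the right-hand side involves only autocorrelations of order at most $2r+\deg P$. Taking for $P(u)$ the integral of $\int_{\mathsf K}u_\kappa^{\otimes d}\,d\kappa$ against a test function gives the order-$d$ moment under $\mathsf K$.

The group $F$ can be arbitrarily large, as Remark~\ref{rem:real} suggests. For rational signals its size does not matter.

\begin{lem}[Finite groups]\label{lem:finite}
There is $b=b(n)$ with the following property. Let $F\subset G$ be a finite group acting on a finite set $Y$. If all $F$-invariant polynomials of degree at most $b$ agree at $u,u'\in\Q^Y$, then $u'\in Fu$.
\end{lem}

We can now state the main result.

\begin{thm}[Uniqueness at a universal order]\label{thm:main}
There is $k=k(n)\ge4$ with the following property. Let $f$ be a rational solid, and let $f'$ be a signal with rational values. If $A_f^{(d)}=A_{f'}^{(d)}$ for all $d\le k$, then $f'=f_g$ almost everywhere for some $g\in G$. If $f$ is an indicator function, the assumption on the values of $f'$ is unnecessary.
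\end{thm}

\begin{corollary}[Heterogeneous mixtures]\label{cor:mix}
Consider mixtures of at most $L$ non-zero rational solids $f_i$, lying in distinct orbits, with weights $p_i>0$. Within this class, the functions $\sum_ip_iA^{(d)}_{f_i}$ for $d\le 2Lk$ determine the orbits and their weights.
\end{corollary}

\section{Sample complexity of multi-target detection for shapes}\label{sec:sample}

\begin{thm}[A universal exponent]\label{thm:sample}
Let $k=k(n)$ be as in Theorem~\ref{thm:main}. For all $R,P,\gamma,\epsilon>0$ there are a constant $C$ and an estimator $\hat f$ for Problem~\ref{prob:mtd} such that
\[
\mathbb P\big(\operatorname{err}(\hat f,f)\ge\epsilon\big)\le \frac{C\sigma^{2k}}{N}
\]
for all $\sigma\ge1$, all $f\in\Theta(R,P)$ and all admissible poses.
\end{thm}

The proof is in Appendix~\ref{app:sample}. The constant $C$ depends on $n,R,P,\gamma,\epsilon$ and is obtained by compactness. The exponent depends on $n$ alone. The same bound holds when each copy is observed in its own window of fixed size, since the windows can be padded with noise and placed side by side.

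\section{Applications and outlook}\label{sec:outlook}

\subsection{Applications to integral geometry}

For Euclidean domains, Gromov's reconstruction theorem holds with samples of a fixed size.

\begin{corollary}[Random points determine the body]\label{cor:points}
Let $E,E'\subset\R^n$ be bounded measurable sets of positive volume, and suppose that $E$ has finite perimeter. For example, $E$ may be any convex body. Draw $k(n)$ independent uniform points from each set. If the two distance matrices have the same law, then $E'$ agrees with an isometric copy of $E$ up to a null set.
\end{corollary}

\subsection{Applications to cryo-ET}

Suppose that a molecule is modeled as a region of constant density, or as a sum of balls with integer weights. By Theorem~\ref{thm:main} with $G=\SE(3)$, autocorrelations of one fixed order determine it, including its handedness. This holds for any number of atoms, any boundary of finite area, and any exact or partial symmetry. Theorem~\ref{thm:sample} also allows preferred orientations, since it makes no assumption on the rotations.

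\subsection{Open questions and future work}

\paragraph{The optimal order.} Any $n$ points lie in a hyperplane, so a signal and its mirror image have the same $\SE(n)$ autocorrelations up to order $n$. Hence $k(n)\ge n+1$. Our upper bound is far larger, and the best value is open even for planar convex bodies.

\paragraph{Rough sets and projections.} The proof needs a rectifiable boundary. We do not know whether Theorem~\ref{thm:main} holds for all bounded measurable sets. The proof also does not cover tomographic projections of solids, which arise in single-particle cryo-electron microscopy.

\paragraph{Many species.} The order in Corollary~\ref{cor:mix} must grow at least like $\log_2L$. Take disjoint balls $B_0,\dots,B_{d+1}$ of distinct radii, and for $I\subset\{1,\dots,d+1\}$ let $f_I$ be the indicator of $B_0\cup\bigcup_{i\in I}B_i$. Then $\sum_I(-1)^{|I|}A^{(j)}_{f_I}=0$ for $j\le d$. We do not know whether logarithmic growth suffices.

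\appendix
\section*{Appendix}

\paragraph{Appendix organization.} Appendix~\ref{app:extract} derives the extraction and uniqueness results from Theorem~\ref{thm:anchor}. Appendix~\ref{app:anchor} derives Theorem~\ref{thm:anchor} from a bound on rich matrices, which is proved in Appendix~\ref{app:rich}. Appendix~\ref{app:sample} contains the statistical analysis.

\section{Extraction and uniqueness}\label{app:extract}

\subsection{Proof of Theorem~\ref{thm:extract}}

In this proof the constants $c,C>0$ may depend on everything except $\varepsilon$.

\paragraph{Step 1: The boundary.} We use the following facts on piecewise constant functions of bounded variation \cite[Chapters 3 and 4]{AFP}. Let $J$ be the jump set of $f_0$. At each $x\in J$, the blow-ups of $f_0$ converge in $L^1_{\rm loc}$ to a function with distinct values $f_0^\pm(x)$ on the two sides of a hyperplane $\nu(x)^\perp$. The measure $\mu=\mathcal H^{n-1}|_J$ is finite, and
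\[
Df_0=(f_0^+-f_0^-)\,\nu\,\mu .
\]
A subset $J_0\subset J$ of full measure is a countable disjoint union of Borel pieces of $C^1$ hypersurfaces with normal $\nu$. Both $J$ and $\mu$ are $H$-invariant.

Regard the Lie algebra $\mathfrak g$ of $G$ as a space of vector fields, and put $\theta_x(\zeta)=\nu(x)\cdot\zeta(x)$. A field $\zeta$ lies in the Lie algebra $\mathfrak h$ of $H$ exactly when $\zeta\cdot Df_0=0$, that is, when $\theta_x(\zeta)=0$ for $\mu$-almost every $x$. After shrinking $J_0$, all the forms $\theta_x$ with $x\in J_0$ lie in $(\mathfrak g/\mathfrak h)^*$, and no proper subspace contains almost all of them. Let $m=\dim G-\dim H\ge1$. Choosing one point at a time, we see that $\theta_{x_1},\dots,\theta_{x_m}$ are independent on a set of positive $\mu^m$-measure.

\paragraph{Step 2: Finitely many contact poses.} Let $\mathcal M=H\backslash G$, with the image of Haar measure. Choose a section $\varsigma:\mathcal M\to G$ that is smooth, up to the boundary, on each piece of a locally finite partition into relatively compact Borel sets. Consider
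\[
\Psi:\mathcal M\times J_0^m\to(\R^n)^m,\qquad \Psi(p,x)=\varsigma(p)^{-1}x .
\]
On countably many pieces, $\Psi$ is the restriction of a $C^1$ map between manifolds of the same dimension $nm$. Its Jacobian is bounded when $p$ stays in a compact set.

Up to a rotation, the differential of $\Psi$ is $(\zeta,v)\mapsto(v_i-\zeta(x_i))_i$, where $v_i\perp\nu(x_i)$ and $\zeta$ ranges over a complement of $\mathfrak h$. It is invertible exactly when the forms $\theta_{x_i}$ are independent. Call such points $(p,x)$ regular, and let $S(a)$ be the set of $p$ that occur in regular preimages of $a$.

For a Borel set $O\subset\mathcal M$, define a Radon measure on $(\R^n)^m$ by
\[
\Lambda_O(Z)=\int_{\{g:\,Hg\in O\}}\mu^m(gZ)\,dg .
\]
Since $\mu$ is $H$-invariant, $\Lambda_O$ is the image under $\Psi$ of the product measure on $O\times J_0^m$. The area formula gives three conclusions:
\begin{itemize}
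\item $S(a)$ is finite for almost every $a$, and non-empty on a set of positive measure;
\item the non-regular points map to a null set;
\item the absolutely continuous part of $\Lambda_O$ has density $\sum_{p\in S(a)\cap O}1/\operatorname{Jac}\Psi(p,\varsigma(p)a)$.
\end{itemize}
Apply Lebesgue's differentiation theorem to the countably many $O$ that are complements of finite unions of basic open sets. We obtain a point $a=(a_1,\dots,a_m)$ for which the preimage $S\subset G$ of $S(a)$ is a non-empty finite union of cosets $Hs$, and
\begin{equation}\label{eq:density}
\int_{G\setminus U}\prod_{i=1}^m\mu\big(B(ga_i,\varepsilon)\big)\,dg=o(\varepsilon^{nm})\qquad\text{for every open }U\supset S.
\end{equation}
A Radon measure has finite density almost everywhere, so we may also require
\begin{equation}\label{eq:density2}
\int_G\prod_{i\in I}\mu\big(B(ga_i,\varepsilon)\big)\,dg=O(\varepsilon^{n|I|})\qquad\text{for }\emptyset\ne I\subset\{1,\dots,m\}.
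\end{equation}
By construction, $sa_i\in J$ for all $s\in S$ and all $i$.

\paragraph{Step 3: The response of the detectors.} Boundedness and the Poincar\'e inequality give $e_\varepsilon(f_0;y)\le C\varepsilon^{1-n}\mu(B(y,\varepsilon))$. Since $\varphi$ is Lipschitz and nowhere zero,
\begin{equation}\label{eq:compare}
c\,e_\varepsilon(f_0;y)-C\varepsilon^2\le e_\varepsilon(f;y)\le Ce_\varepsilon(f_0;y)+C\varepsilon^2 .
\end{equation}
Put $p_\varepsilon(g)=\prod_ie_\varepsilon(f;ga_i)$. For $\varepsilon\le1$ these functions are uniformly bounded and supported in a fixed compact set. Expand the product using the upper bounds above. By \eqref{eq:density2}, a term with $j\ge1$ factors $\varepsilon^2$ has integral $O(\varepsilon^{2j}\varepsilon^{m-j})=o(\varepsilon^m)$. The remaining term is controlled by \eqref{eq:density}. Hence
\begin{equation}\label{eq:off}
\int_{G\setminus U}p_\varepsilon(g)\,dg=o(\varepsilon^m)\qquad\text{for every open }U\supset S.
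\end{equation}

\paragraph{Step 4: Anchoring.} Let $A\subset S$ and $F$ be given by Theorem~\ref{thm:anchor}. Then $H\subset S[A]\subset\mathsf K$. Let $q_1,\dots,q_r$ be the points $sa_i$ with $s\in A$ and $i\le m$, so that
\[
W_\varepsilon(f_g)=\prod_{s\in A}p_\varepsilon(gs).
\]
Each $q_j$ lies in $J$. So $e_\varepsilon(f_0;y)\ge c$ when $|y-q_j|\le\varepsilon/2$ and $\varepsilon$ is small. By \eqref{eq:compare} and the $H$-invariance of $f_0$, we get $W_\varepsilon(f_{hg})\ge c$ for $h\in H$ and $g$ within $c\varepsilon$ of the identity. Therefore
\[
\int_GW_\varepsilon(f_g)\,dg\ge c\,\varepsilon^m .
\]

Let $V\supset\mathsf K$ be open. As $S$ is compact, some open $U\supset S$ satisfies $U[A]\subset V$. If $g\notin V$, then $gs\notin U$ for some $s\in A$. By \eqref{eq:off} and right invariance,
\[
\int_{G\setminus V}W_\varepsilon(f_g)\,dg=o(\varepsilon^m).
\]
So the probability measures proportional to $W_\varepsilon(f_g)\,dg$ concentrate on $\mathsf K$. They are supported in a fixed compact set, and $g\mapsto P(f_g)$ is continuous and equal to $P(f)$ on $\mathsf K$. This proves \eqref{eq:extract}.\qed

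\subsection{Proof of Lemma~\ref{lem:finite}}

For a finite group $F$, let $b(F)$ be the least degree that works for all finite $F$-sets. The invariant $x\mapsto\prod_{h\in F}\|x-hu\|^2$ shows that $b(F)\le2|F|$.

If $F_1$ is normal in $F$, then $b(F)\le b(F_1)\,b(F/F_1)$. Indeed, the $F_1$-orbit sums of the monomials of degree at most $b(F_1)$, evaluated at $u$, form a rational vector indexed by an $F/F_1$-set. Its invariants of degree at most $b(F/F_1)$ are $F$-invariants of $u$ of degree at most $b(F_1)b(F/F_1)$. If these agree for $u$ and $u'$, then after applying an element of $F$ the two vectors of orbit sums agree. Then $u$ and $u'$ lie in one $F_1$-orbit.

Let $F$ be cyclic. We use the theorem that two multisets in a finite cyclic group with the same autocorrelations of orders at most $6$ are translates \cite{GM,Peb}. Choose a rational linear form $\lambda$ with $\lambda(u')\ne\lambda(hu)$ whenever $u'\ne hu$. A common affine rescaling turns the sequences $h\mapsto\lambda(hu)$ and $h\mapsto\lambda(hu')$ into multisets. Their autocorrelations are invariant polynomials in $u$ and $u'$. If they agree up to order $6$, then $\lambda(u')=\lambda(hu)$ for some $h$. So $b(F)\le6$.

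A finite subgroup of $G$ fixes a point, and so embeds in $\mathsf O(n)$. By Jordan's theorem it has an abelian normal subgroup of index at most some $J(n)$. This subgroup is a product of at most $n$ cyclic groups. Hence $b=2J(n)6^n$ suffices.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $k=2k_0\dim G+2b$. We have $A_f^{(d)}(0,\dots,0)=\int f^d$. This settles the case $f=0$. If $f$ is an indicator, it also gives $\int(f'^2-f')^2=0$, so that $f'$ is an indicator.

Apply Theorem~\ref{thm:extract} with $f_0=f$. For $\varepsilon\le1$, the functions $g\mapsto W_\varepsilon(f'_g)$ are supported in a fixed compact set $\mathcal C$. Choose a ball $\Omega$ containing the supports of $f_h$ and $f'_{gh}$ for all $g\in\mathcal C$ and $h\in F$. Define
\[
Q(u)=\sum_{j=1}^b\int_{\Omega^j}\Big(\sum_{h\in F}\Big[\prod_{i=1}^ju(h\tau_i)-\prod_{i=1}^jf(h\tau_i)\Big]\Big)^2d\tau .
\]
This is a non-negative polynomial functional of degree $2b$, and $Q(f_\kappa)=0$ for $\kappa\in H^\circ F$. So the ratio in \eqref{eq:extract} with $P=Q$ tends to $0$. By \eqref{eq:linear}, the ratio is unchanged when $f$ is replaced by $f'$. It is then an average of $Q(f'_g)$ over $g\in\mathcal C$. By compactness, $Q(f'_g)=0$ for some $g\in\mathcal C$. Replacing $f'$ by $f'_g$, we obtain
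\begin{equation}\label{eq:Fmoments}
\sum_{h\in F}(f'_h)^{\otimes j}=\sum_{h\in F}(f_h)^{\otimes j}\quad\text{a.e.},\qquad j\le b .
\end{equation}

Suppose that for every $h\in F$ we have $f'\ne f_h$ on a set of positive measure. Choose a finite $F$-invariant set $Y$ of common Lebesgue points of $f$ and $f'$ that contains, for each $h$, a point where $f'\ne f_h$. By approximate continuity, \eqref{eq:Fmoments} holds at every point of $Y^j$. So the restrictions of $f$ and $f'$ to $Y$ have the same invariants of degree at most $b$, but lie in different $F$-orbits. This contradicts Lemma~\ref{lem:finite}.\qed

\subsection{Proofs of Corollaries~\ref{cor:mix} and~\ref{cor:points}}

For Corollary~\ref{cor:mix} we use the standard interpolation by products of invariants. The identity
\[
A_f^{(d)}(\tau)\,A_f^{(d')}(\tau')=\int_GA_f^{(d+d')}(\tau,h\tau')\,dh
\]
shows that such products are linear in higher autocorrelations. Two mixtures together involve $L'\le2L$ orbits, say those of $f_1,\dots,f_{L'}$. For each $j\neq1$, Theorem~\ref{thm:main} gives an autocorrelation value $I_j$, of order at most $k$, with $I_j(f_1)\ne I_j(f_j)$. The quantity
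\[
A_f^{(2)}(0,0)\prod_{j\ne1}\big(I_j(f)-I_j(f_j)\big)
\]
is linear in the autocorrelations of order at most $2Lk$. It vanishes at $f_2,\dots,f_{L'}$ and not at $f_1$. So the two mixtures give the same weight to the orbit of $f_1$, and likewise to every other orbit.\qed

For Corollary~\ref{cor:points}, take $G=\mathsf E(n)$ and $d\le k$. Let $X$ be uniform in $E^d$, and let $\psi$ be continuous with compact support. Then
\[
|E|^{-d}\int\psi\,A^{(d)}_{1_E}=\mathbb E\int_G\psi(g^{-1}X)\,dg .
\]
The inner integral on the right depends only on the distance matrix of $X$. Hence $|E|^{-d}A^{(d)}_{1_E}=|E'|^{-d}A^{(d)}_{1_{E'}}$. Evaluating at $(0,0)$ for $d=2$ gives $|E|=|E'|$, and Theorem~\ref{thm:main} applies.\qed

\section{Anchors of bounded size}\label{app:anchor}

By theorems of Mal'cev and Platonov \cite[Chapters 3 and 10]{Weh}, every virtually solvable subgroup of $\GL_\ell(\C)$ has a triangularizable normal subgroup of index at most some $J'(\ell)$. It follows that one non-trivial word $w$ in two letters is a law in all these subgroups. To obtain $w$, substitute $J'(\ell)!$-th powers into a non-trivial element of the $(\ell+1)$-st derived subgroup of the free group.

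Put $B=\ell^2$. A matrix $g$ is \emph{$\alpha$-rich} for a finite set $\Sigma\subset\SL_\ell(\C)$ if $gx\in\Sigma$ for at least $\alpha|\Sigma|$ elements $x\in\Sigma$.

\begin{thm}[Rich matrices]\label{thm:rich}
For every $\ell\ge2$ there is $C$ with the following property. Let $\Sigma\subset\SL_\ell(\C)$ be finite and non-empty, let $0<\alpha\le1/2$, and let $T$ be a set of at least $\alpha^{-C}$ matrices that are $\alpha$-rich for $\Sigma$. Then at least one of the following holds:
\begin{enumerate}
\item[(i)] the inverses of some $B$ distinct elements of $T$ are linearly dependent;
\item[(ii)] $w(g^{-1}g',g^{-1}g'')=I$ for some distinct $g,g',g''\in T$.
\end{enumerate}
\end{thm}

This is proved in Appendix~\ref{app:rich}.

\subsection{Simple groups}

Let $\bG\subset\SL_\ell(\C)$ be the adjoint group of a complex simple Lie algebra of dimension $\ell$. In this subsection, constants depend only on $\ell$. By Burnside's theorem, $\bG$ spans the matrix algebra $M_\ell(\C)$. A \emph{basis} will mean $B$ elements of $\bG$ that span $M_\ell(\C)$. Their inverses also form a basis, because inversion on $\bG$ is transposition with respect to the Killing form.

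\begin{lem}\label{lem:twist}
Let $\Sigma\subset\bG$ be finite and non-empty, let $g_1,\dots,g_B$ be a basis, and let $0<\tau\le1/2$. Let $\mathcal R$ be the set of $r\in\bG$ such that at least $2\tau|\Sigma|$ points $x\in\Sigma$ satisfy $rg_ix\in\Sigma$ for all $i$. Then $|\mathcal R|\le\tau^{-C}$.
\end{lem}

\begin{proof}
Since $\bG$ contains a non-abelian free group, some entry $\phi$ of $w-I$ is not identically zero on $\bG^2$. Define
\[
\Phi(h_1,\dots,h_B)=\det(h_1^{-1},\dots,h_B^{-1})\;\phi(h_1^{-1}h_2,h_1^{-1}h_3),
\]
where the determinant treats matrices as vectors in $\C^B$. As $\bG^B$ is irreducible, $\Phi$ is not identically zero on it. Define also the word
\[
\omega(r,r')=\big(g_B^{-1}r_B'^{-1}r_Bg_B\big)\cdots\big(g_1^{-1}r_1'^{-1}r_1g_1\big).
\]
Let $\mathcal R'\subset\mathcal R$ be non-empty. Let $\omega_1,\dots,\omega_B$ be independent copies of $\omega$, with all $2B^2$ letters uniform in $\mathcal R'$. We bound $\mathbb P(\Phi(\omega_1,\dots,\omega_B)=0)$ from both sides.

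\emph{Lower bound.} There are at least $2\tau|\Sigma||\mathcal R'|$ pairs $(x,r)\in\Sigma\times\mathcal R'$ with $rg_ix\in\Sigma$ for all $i$. They have $B+1$ maps to $\Sigma$, namely $(x,r)\mapsto x$ and $(x,r)\mapsto rg_ix$. Within a fiber of any of these maps, the letters $r$ are distinct. Put $\kappa=\tau/(B+1)$, and repeatedly delete any non-empty fiber with fewer than $\kappa|\mathcal R'|$ pairs. At least $\tau|\Sigma||\mathcal R'|$ pairs remain, so they involve at least $\tau|\Sigma|$ points $x$.

From such a point $x$, choose a remaining pair $(x,r)$, and then a remaining pair $(x',r')$ with $r'g_ix'=rg_ix$. Thus $x'=g_i^{-1}r'^{-1}rg_ix$. Doing this for $i=1,\dots,B$ in turn shows that $\mathbb P(\omega x\in\Sigma)\ge\kappa^{2B}$. With $\alpha=\tau\kappa^{2B}/2$, it follows that $\omega$ is $\alpha$-rich with probability at least $\alpha$.

Let $M=\lceil\alpha^{-C}\rceil\ge B$, with $C$ from Theorem~\ref{thm:rich}. Among any $M$ rich matrices, some ordered $B$-tuple with distinct indices is a zero of $\Phi$. This is clear if two of the matrices coincide, and it is Theorem~\ref{thm:rich} otherwise. A union bound over these tuples gives
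\begin{equation}\label{eq:lower}
\mathbb P\big(\Phi(\omega_1,\dots,\omega_B)=0\big)\ge(\alpha/M)^B .
\end{equation}

\emph{Upper bound.} Let $\delta=(\alpha/M)^B/(4B^2)$, so that $\delta\ge\tau^{C}$. Write inverses as adjugates. Let $D$ bound the degree of $\Phi(\omega_1,\dots,\omega_B)$ in each letter, and also the degrees of equations defining $\bG$.

Start with $\mathcal R'=\mathcal R$, which is finite. While some polynomial of degree at most $D$ vanishes on at least a $\delta$-fraction of $\mathcal R'$, but not on all of it, replace $\mathcal R'$ by its zeros in $\mathcal R'$. Each step enlarges the space of polynomials of degree at most $D$ that vanish on $\mathcal R'$. So the process stops after at most $C$ steps, with $|\mathcal R'|\ge\delta^C|\mathcal R|$. Let $V\subset\bG$ be the common zero set of this space.

Suppose that $V$ is infinite. It then contains an analytic curve $v(t)$ with $v(0)^{-1}v'(0)=\operatorname{ad}z\ne0$. Set $r_i'=v(0)$ and $r_i=v(t_i)$. The partial derivatives of $\omega$ at $t=0$ are $\operatorname{ad}(g_i^{-1}z)$, and these span the Lie algebra. So the values of $\omega$ on $V^{2B}$ contain an open subset of $\bG$, and $\Phi(\omega_1,\dots,\omega_B)$ is not identically zero for letters in $V$. By the definition of $V$, applied one letter at a time, it is not identically zero for letters in $\mathcal R'$.

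Induction on the number of letters, using the stopping rule, now bounds the probability in \eqref{eq:lower} by $2B^2\delta$. This is a contradiction. So $V$ is finite, and $|\mathcal R'|\le|V|\le D^{B}$ by B\'ezout's theorem. Hence $|\mathcal R|\le\delta^{-C}D^B$, which proves the lemma.
\end{proof}

\begin{proposition}\label{prop:thin}
Every finite non-empty $\Sigma\subset\bG$ has a non-empty subset $A$ of bounded size such that $\Sigma[A]$ lies in the zero set of a polynomial of bounded degree that is not identically zero on $\bG$.
\end{proposition}

\begin{proof}
It suffices to make $\Sigma[A]$ either bounded in size or free of bases. Choose a basis $g_1,\dots,g_B$ that maximizes the size of
\[
X=\{x\in\Sigma:g_ix\in\Sigma\text{ for all }i\},
\]
and put $\rho=|X|/|\Sigma|$. If $\rho=0$, then $\Sigma[\{x\}]$ contains no basis for any $x\in\Sigma$. So assume $\rho>0$.

Let $\beta_g$ be the fraction of $x\in X$ with $gg_ix\in\Sigma$ for all $i$. By Lemma~\ref{lem:twist}, at most $(2/\beta\rho)^C$ elements $g$ have $\beta_g\ge\beta$. Choose $x_1,\dots,x_t$ independently and uniformly in $X$, and let $A_1=\{g_ix_j\}\subset\Sigma$. An element $g$ lies in $\Sigma[A_1]$ with probability $\beta_g^t$. So the expected number of elements of $\Sigma[A_1]$ with $\beta_g<\rho/2$ is at most
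\[
\sum_{j\ge1}\big(2^{j+2}\rho^{-2}\big)^C\big(2^{-j}\rho\big)^t .
\]
This is less than $1$ when $t$ is a large constant. Hence some choice of $A_1$ gives $|\Sigma[A_1]|\le(4/\rho^2)^C$. If $\rho>1/2$, we are done.

If $\rho\le1/2$, then $\Sigma[A_1]$ contains at most $\rho^{-4CB}$ bases. Let $A_2$ consist of $t'>4CB$ independent uniform points of $\Sigma$. By the maximality of $\rho$, each basis lies in $\Sigma[A_2]$ with probability at most $\rho^{t'}$. So for some choice of $A_2$, the set $\Sigma[A_1\cup A_2]$ contains no basis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anchor}}

Here ``bounded'' means bounded in terms of $n$. Call a non-empty set $S[A]$ with $|A|$ bounded a \emph{section} of $S$. Since $S[A][A']=S[A'A]$, we may replace $S$ by a section a bounded number of times. Right translates are sections, so we can always arrange that $1\in S$. Moreover, $1\in S[A]$ exactly when $A\subset S$. It therefore suffices to reach a section that contains $1$ and lies in a group $H^\circ F$ of the required form.

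\paragraph{Step 1: Removing translations.} By Helly's theorem, the smallest closed ball containing the compact set $S0=\{s0:s\in S\}$ is also the smallest ball containing $A0$, for some $A\subset S$ with $|A|\le n+1$. If $gA\subset S$, then $gA0$ lies in the same ball. By uniqueness of the smallest enclosing ball, $g$ fixes its center. After passing to $S[A]$ and moving the origin, we have $H\subset S\subset\mathsf O(n)$.

\paragraph{Step 2: Removing continuous symmetries.} Let $\mathcal N$ be the normalizer of $H^\circ$ in $G\cap\mathsf O(n)$. If $s\in S\setminus\mathcal N$, then $\{h\in H^\circ:sh\in S\}$ is a finite union of cosets of the proper closed subgroup $H^\circ\cap s^{-1}Hs$. This null set depends only on $Hs$. So $1\in S[\{1,h\}]\subset\mathcal N$ for almost every $h\in H^\circ$, and we may assume $S\subset\mathcal N$.

There is a closed subgroup $\mathcal L$ with $\mathcal N=H^\circ\mathcal L$ and $\mathcal L\cap H^\circ$ finite. To construct it, choose a closed connected normal subgroup $\mathcal N_1$ of $\mathcal N$ whose Lie algebra is complementary to $\mathfrak h$. For its Lie algebra, take the simple ideals outside $\mathfrak h$, together with a rational $\mathcal N/\mathcal N^\circ$-invariant complement to the part of $\mathfrak h$ in the center. The compact Lie group $\mathcal N/\mathcal N_1$ has a finite subgroup that meets every component \cite[Chapter 6]{HM}. Let $\mathcal L$ be its preimage.

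The set $S'=S\cap\mathcal L$ is finite and non-empty, and $S[A]=H^\circ\cdot S'[A]$ for $A\subset\mathcal L$. It remains to show that every finite non-empty $S\subset\mathsf O(n)$ has a section that contains $1$ and generates a finite group. All sets $A$ used below lie in the group generated by $S$.

\paragraph{Step 3: Lowering the dimension.} Assume $1\in S$, and let $\mathcal G$ be the closure of $\langle S\rangle$. Suppose that $\mathcal G^\circ$ is not abelian. We find a section for which this closure has smaller dimension.

Let $\mathcal G_1$ consist of the elements of $\mathcal G$ that act by inner automorphisms on the semisimple part of the Lie algebra. It is an open normal subgroup of bounded index. Its action on the complexification of one simple ideal gives a homomorphism $\pi:\mathcal G_1\to\bG$, with $\bG$ as above and $\ell\le n^2$. The entries of $\pi$ are quadratic polynomials, and each component of $\mathcal G_1$ has Zariski dense image.

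Fix a sufficiently large bounded $D$. Let $\mathcal P$ be the space of functions on $\mathcal G$ that are polynomials of degree at most $D$ on each coset of $\mathcal G_1$. It has bounded dimension and is invariant under right translation. Call a set \emph{thin} if it lies in the zero set of an element of $\mathcal P$ that vanishes identically on no component of $\mathcal G$. Subsets and right translates of thin sets are thin. A set is thin if its intersection with each coset of $\mathcal G_1$ is thin.

Let $c\in S$. Apply Proposition~\ref{prop:thin} to $\pi(c^{-1}S\cap\mathcal G_1)$, and lift the resulting set to $A\subset c^{-1}S\cap\mathcal G_1$. Then $c\in S[A]$, and $S[A]\cap c\mathcal G_1$ is thin. The part of $S[A]$ in any other coset lies in a right translate of the part of $S$ in that coset. Treating the cosets in turn, we may assume that $S$ is thin.

Let $\mathcal I(S)$ be the subspace of $\mathcal P$ that vanishes on $S$. If $\mathcal I(Sa^{-1})\ne\mathcal I(Sa'^{-1})$ for some $a,a'\in S$, replace $S$ by $S[\{a,a'\}]$. This increases $\dim\mathcal I(S)$. After boundedly many steps and a right translation, $S$ is thin, contains $1$, and satisfies $\mathcal I(Sa^{-1})=\mathcal I(S)$ for all $a\in S$.

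Then $\mathcal I(S)$ is invariant under right translation by $\langle S\rangle$. Its elements vanish at $1$, and hence on the closure of $\langle S\rangle$. By thinness, this closure does not contain $\mathcal G^\circ$, so it has smaller dimension.

\paragraph{Step 4: The virtually abelian case.} After at most $n^2$ applications of Step 3, the group $\Gamma=\langle S\rangle$ is virtually abelian. A triangularizable group of unitary matrices is abelian. So, by the Mal'cev--Platonov theorem, $\Gamma$ has an abelian normal subgroup $\Gamma_1$ of bounded index. The group $\Gamma_1$ is finitely generated. Its torsion subgroup $\Gamma_0$ is therefore finite, and it is normal in $\Gamma$. Order the free abelian group $\Gamma_1/\Gamma_0$ lexicographically.

For $c\in S$, let $a,a'\in c^{-1}S\cap\Gamma_1$ have the least and greatest images in $\Gamma_1/\Gamma_0$. Then $c\in S[\{a,a'\}]$, and $S[\{a,a'\}]\cap c\Gamma_1\subset c\Gamma_0$. Treating the cosets of $\Gamma_1$ in turn, we may assume that the image $\bar S$ of $S$ in $\Gamma/\Gamma_0$ has bounded size.

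If $\bar S\bar a^{-1}\ne\bar S\bar a'^{-1}$ for some $a,a'\in S$, passing to $S[\{a,a'\}]$ decreases $|\bar S|$. After boundedly many steps and a right translation, $1\in S$ and $\bar S\bar a^{-1}=\bar S$ for all $a\in S$. Then $\bar S$ is a finite group. Its preimage $F$ in $\Gamma$ is a finite group containing $S$.\qed

\section{Rich matrices}\label{app:rich}

We prove Theorem~\ref{thm:rich}. Constants depend only on $\ell$. Let $M=|T|\ge\alpha^{-C}$, and suppose that neither (i) nor (ii) holds. Since $\alpha\le1/2$, we may take $M$ larger than any given constant.

We attach to each $g\in T$ a number $W(g)$ that measures, at all places of a number field, the spread of the set
\[
\Sigma_g=\{x\in\Sigma:gx\in\Sigma\}.
\]
Sampling produces many elements within distance $O(\varepsilon W(g))$ of some $g$. The product formula bounds $W(g)$ in terms of that same distance. So the distance is small, and this contradicts the height gap.

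\subsection{Places, norms and heights}

The hypotheses, and the failure of (i) and (ii), are witnessed by finitely many polynomial equations and inequations over $\Q$ in the entries of $\Sigma\cup T$. By the Nullstellensatz, we may assume that the entries lie in a number field $\KK$.

Let $v$ range over the following finite set of absolute values.
\begin{itemize}
\item Those given by the embeddings $\KK\to\C$. For these put $\KK_v=\C$, $n_v=1/[\KK:\Q]$ and $\iota_v=1$.
\item The finite places at which some entry is not integral, normalized by $|p|_v=1/p$. For these let $\KK_v$ be the completion, $n_v=[\KK_v:\Q_p]/[\KK:\Q]$ and $\iota_v=0$.
\end{itemize}
Then $\sum_vn_v\iota_v=1$. If $\Delta\ne0$ is an integer polynomial in the entries, the product formula gives
\begin{equation}\label{eq:product}
\sum_vn_v\log|\Delta|_v\ge0 .
\end{equation}

Let $X_v$ be the space of Hermitian norms (if $\iota_v=1$) or ultrametric norms (if $\iota_v=0$) on $\KK_v^\ell$, up to scaling. Any two norms have a common orthogonal basis. If $t_1,\dots,t_\ell$ are the logarithms of their ratios on this basis, with mean $\bar t$, their distance is $(\sum_i(t_i-\bar t)^2)^{1/2}$. This makes $X_v$ a proper CAT(0) space on which $\SL_\ell(\KK_v)$ acts by isometries \cite{BH,Par}. For $o\in X_v$ and $\gamma\in\SL_\ell(\KK_v)$, the operator norm satisfies
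\begin{equation}\label{eq:norm}
0\le\log\|\gamma\|_o\le\dist(o,\gamma o).
\end{equation}

The normalized height of a finite set $\mathcal F\subset\SL_\ell(\KK)$ is
\[
\hat h(\mathcal F)=\lim_{j\to\infty}\frac1j\sum_{v}n_v\log^+\max_{\gamma\in\mathcal F^j}\|\gamma\|_v .
\]
Here the sum runs over all places, and the operator norms are the standard ones. Breuillard's height gap theorem \cite{Br} states that there is $\varepsilon_0(\ell)>0$ such that $\hat h(\mathcal F)>\varepsilon_0$ whenever $\langle\mathcal F\rangle$ is not virtually solvable. If $\mathcal F\subset T^{-1}T$, then only our finitely many places contribute. By \eqref{eq:norm} and the equivalence of norms, for any points $o_v\in X_v$,
\begin{equation}\label{eq:height}
\hat h(\mathcal F)\le\sum_vn_v\max_{\gamma\in\mathcal F}\dist(o_v,\gamma o_v).
\end{equation}

\subsection{The spread and the product formula}

Let $u_0,\dots,u_\ell\in\KK^\ell$ be vectors, any $\ell$ of which are independent. Write $u_0=\sum_{i\ge1}c_iu_i$, and let $m_v(u)\in X_v$ be the norm for which the vectors $c_iu_i$ are orthonormal. For other tuples put $m_v(u)=\infty$, a point at infinite distance from everything. The map $m_v$ is equivariant.

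For $g\in T$, let $m_{g,v}$ be the random point obtained from $u_i=x_i\mathbf e_1$, with $x_0,\dots,x_\ell$ independent and uniform in $\Sigma_g$. Put $\eta=M^{-1/4}$ and $C_0=3\ell(\ell+1)$. Let $W_v(g)$ be the least $\omega\ge0$ for which some $z\in X_v$ satisfies
\begin{equation}\label{eq:spread}
\mathbb P\big(\dist(z,m_{g,v})>\lambda\omega\big)\le C_0\big(\eta+\lambda^{-1/B}\big)\qquad\text{for all }\lambda\ge1 .
\end{equation}
Put $W_v(g)=\infty$ if there is no such $\omega$. Otherwise the minimum is attained, because $X_v$ is proper and $C_0\eta<1$. The \emph{spread} of $g$ is $W(g)=\sum_vn_vW_v(g)$.

Set
\[
L_0=\lceil B/\eta\rceil,\qquad D=\lceil L_0/(\alpha\eta)\rceil,\qquad M_0=D/(\alpha\eta)\le C\alpha^{-2}M^{3/4}.
\]
Say that $T_0\subset T$ \emph{covers} $g$ if all but at most $\eta|\Sigma_g|$ points of $\Sigma_g$ lie in $\Sigma_{g'}$ for at least $D$ elements $g'\in T_0$.

\begin{lem}\label{lem:cover}
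In any linearly ordered subset of $T$ with at least $M_0$ elements, some element is covered by its predecessors.
\end{lem}

\begin{proof}
Call $x\in\Sigma_g$ early for $g$ if it lies in $\Sigma_{g'}$ for fewer than $D$ predecessors $g'$ of $g$. Each $x$ is early for at most $D$ elements. So some $g$ has at most $D|\Sigma|/M_0\le\eta|\Sigma_g|$ early points.
\end{proof}

\begin{lem}\label{lem:spread}
If $T_0$ covers $g$, then for any points $o_v\in X_v$,
\[
W(g)\le C_1\Big(1+\max_{g'\in T_0}\sum_vn_v\dist(go_v,g'o_v)\Big).
\]
\end{lem}

\begin{proof}
\emph{A random cluster.} For each covered point $x\in\Sigma_g$, choose exactly $D$ pairs $(x,g')$ with $g'\in T_0$ and $g'x\in\Sigma$. Group the pairs according to $y=g'x$. Discard the groups with fewer than $L_0$ pairs; this removes at most $L_0|\Sigma|\le\eta D|\Sigma_g|$ pairs. Choose a remaining group with probability proportional to its size. Then choose $B$ distinct pairs $(x_i,g_i)$ uniformly in it. The elements $g_i$ are distinct.

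Let $Y\subset\Sigma_g$ have density $p$. If a fraction $q$ of the pairs in the chosen group have $x\in Y$, then all $x_i$ lie in $Y$ with probability at least $(q-\eta)_+^B$. The mean of $q$ is at least $p-2\eta$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\mathbb P(x_1,\dots,x_B\in Y)\ge(p-3\eta)_+^B .
\end{equation}

\emph{A cluster is not close to a hyperplane.} The matrices $\gamma_i=g_i^{-1}g$ are linearly independent, since (i) fails. So $\Delta=\det(\tr\gamma_i\gamma_j)\ne0$. Also $x_i\mathbf e_1=\gamma_iu$, where $u=g^{-1}y\mathbf e_1$.

Fix $v$ and use the norm $o_v$. Let $\phi\ne0$ be a linear form on $\KK_v^\ell$. The rank-one operator $u\otimes\phi$ has norm $\|u\|\|\phi\|$, and its trace pairing with $\gamma_i$ is $\phi(\gamma_iu)$. Expand it in the basis $(\gamma_j)$ by Cramer's rule. Since $|\tr\gamma_i\gamma_j|_v\le\ell^{\iota_v}\|\gamma_i\|\|\gamma_j\|$, we obtain
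\[
\|u\|\|\phi\|\le C^{\iota_v}\,|\Delta|_v^{-1}\prod_j\|\gamma_j\|^2\;\max_i\frac{|\phi(\gamma_iu)|_v}{\|\gamma_i\|}.
\]
Put $h_v=2\sum_j\log\|\gamma_j\|-\log|\Delta|_v+C\iota_v$, with $C$ large. Then
\begin{equation}\label{eq:hyper}
\max_i\frac{|\phi(x_i\mathbf e_1)|_v}{\|\phi\|\,\|x_i\mathbf e_1\|}\ge e^{\iota_v-h_v}.
\end{equation}
In particular $h_v\ge\iota_v$. By \eqref{eq:product} and \eqref{eq:norm}, the sum $\sum_vn_vh_v$ is at most a constant times the bracket in the statement. It therefore suffices to show that $W_v(g)\le C\,\mathbb Eh_v$.

\emph{Random frames.} Let $\omega>\mathbb Eh_v$, $\lambda\ge1$ and $r=\lambda\omega$. For a non-zero form $\phi$, let
\[
Y=\{x\in\Sigma_g:|\phi(x\mathbf e_1)|_v<e^{-r}\|\phi\|\|x\mathbf e_1\|\}.
\]
If all $x_i$ lie in $Y$, then $h_v>r$ by \eqref{eq:hyper}. By Markov's inequality and \eqref{eq:jensen}, $Y$ has density at most $3\eta+\lambda^{-1/B}$.

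Now draw $u_0,\dots,u_\ell$ as in the definition of $m_{g,v}$. For each ordered pair $i\ne j$, choose a non-zero form $\phi$ that vanishes on the other $\ell-1$ vectors and depends only on them. With probability at least $1-C_0(\eta+\lambda^{-1/B})$, all these forms satisfy $|\phi(u_i)|_v\ge e^{-r}\|\phi\|\|u_i\|$.

In that case any $\ell$ of the vectors are independent. The basis $(\phi_i)$ dual to $u_1,\dots,u_\ell$, and the coefficients $c_i=\phi_i(u_0)$, satisfy
\[
\|\phi_i\|\|u_i\|\le e^r,\qquad e^{-r}\|\phi_i\|\|u_0\|\le|c_i|_v\le\|\phi_i\|\|u_0\| .
\]
Thus $\|c_iu_i\|\le e^r\|u_0\|$ and $\|\phi_i/c_i\|\le e^r/\|u_0\|$. It follows that
\[
\dist(o_v,m_{g,v})\le\sqrt\ell\,(2r+\iota_v\log\ell)\le C\lambda\omega ,
\]
where we used $\omega>\iota_v$. So $W_v(g)\le C\omega$, as required.
\end{proof}

\subsection{Estimating a center from a bounded sample}

We use Sturm's law of large numbers \cite[Theorem 4.7 and its proof]{Stu}. Let $Y_1,Y_2,\dots$ be i.i.d.\ square-integrable points in a complete CAT(0) space, with barycenter $c$. Their \emph{inductive mean} is defined by $Z_1=Y_1$, with $Z_j$ the point at fraction $1/j$ along the geodesic from $Z_{j-1}$ to $Y_j$. Then
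\[
\mathbb E\dist(Z_j,c)^2\le\frac1j\min_z\mathbb E\dist(z,Y_1)^2 .
\]

\begin{lem}\label{lem:learn}
For every $\varepsilon>0$ there are $t=t(\ell,\varepsilon)$ and equivariant maps $\hat c_v:\SL_\ell(\KK)^t\to X_v\cup\{\infty\}$ with the following property. If $W(g)<\infty$, there are points $c_v(g)\in X_v$ and sets $E_{g,v}\subset\Sigma_g^t$ of density at most $\delta=CtM^{-3}$ such that, for $x$ uniform in $\Sigma_g^t$,
\[
\mathbb E\big[\dist(\hat c_v(x),c_v(g))\,\mathbf 1_{x\notin E_{g,v}}\big]\le\varepsilon W_v(g).
\]
\end{lem}

\begin{proof}
Let $s=6B+1$. Given $s$ points, define their \emph{median} as the first one that minimizes the radius of a ball, centered at it, that contains more than half of the points. If more than half of the points lie within $r$ of a point $z$, then the median lies within $3r$ of $z$.

Let $z$ and $\omega=W_v(g)$ satisfy \eqref{eq:spread}. Let $m^*$ be the median of $s$ independent copies of $m_{g,v}$. For $1\le\lambda\le\eta^{-B}$,
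\[
\mathbb P\big(\dist(z,m^*)>3\lambda\omega\big)\le2^s\big(2C_0\lambda^{-1/B}\big)^{s/2}\le C\lambda^{-3}.
\]
Call $m^*$ exceptional if $\dist(z,m^*)>3\eta^{-B}\omega$. This has probability at most $C\eta^{3B}\le CM^{-3}$. Conditionally on $m^*$ not being exceptional, $\mathbb E\dist(z,m^*)^2\le C\omega^2$. Let $c_v(g)$ be the barycenter of this conditional law.

Let $\hat c_v$ be the inductive mean of $j$ medians formed from disjoint parts of the sample, or $\infty$ if one of them is $\infty$. Thus $t=js(\ell+1)$, and $\hat c_v$ does not depend on $g$. Let $E_{g,v}$ be the event that some median is exceptional. Sturm's inequality proves the claim for $j\ge C\varepsilon^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rich}}

Fix $\varepsilon>0$ with $64C_1\varepsilon<\min(1,\varepsilon_0)$, and take $t$ and $\delta$ from Lemma~\ref{lem:learn}. By Lemmas~\ref{lem:cover} and~\ref{lem:spread}, fewer than $M_0\le M/2$ elements of $T$ have infinite spread. Discard them.

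Call $x\in\Sigma_g^t$ \emph{good for $g$} if
\[
\sum_vn_v\dist(\hat c_v(x),c_v(g))\,\mathbf 1_{x\notin E_{g,v}}\le2\varepsilon W(g).
\]
At least half of $\Sigma_g^t$ is good. So the set
\[
\Omega_g=\{(x,gx'):x,x'\text{ good for }g\}
\]
has density at least $\alpha^{2t}/4$ in $\Omega=\Sigma^t\times\Sigma^t$. Call a pair $\{g,g'\}$ \emph{rare} if $\Omega_g\cap\Omega_{g'}$ has density at most $8\delta$.

Choose a uniform point of $\Omega$. Keep the elements $g$ for which $\Omega_g$ contains this point, and then delete one member of each rare pair among them. The expected number left is at least $M\alpha^{2t}/8-4\delta M^2$. This exceeds $M_0$ if the constant in the theorem is large enough. So there is a set $T'\subset T$ with $|T'|\ge M_0$ and no rare pair.

Let $g,g'\in T'$ be distinct, and fix $v$. The points $(y,y')\in\Omega$ with $y\in E_{g,v}\cup E_{g',v}$ or $y'\in gE_{g,v}\cup g'E_{g',v}$ have density at most $4\delta$. They make up at most half of $\Omega_g\cap\Omega_{g'}$. At every other point of this intersection, equivariance and the triangle inequality give
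\begin{align*}
\dist\big(gc_v(g),g'c_v(g)\big)&\le\dist\big(c_v(g),c_v(g')\big)+\dist\big(gc_v(g),g'c_v(g')\big)\\
&\le\sum_{h\in\{g,g'\}}\Big[\dist\big(\hat c_v(y),c_v(h)\big)+\dist\big(\hat c_v(h^{-1}y'),c_v(h)\big)\Big].
\end{align*}
The left-hand side does not depend on $(y,y')$. So it is at most twice the average of the right-hand side over $\Omega_g\cap\Omega_{g'}$, with each term set to zero on its exceptional set. Sum over $v$ with the weights $n_v$. All four samples are good, and therefore
\begin{equation}\label{eq:close}
\sum_vn_v\dist\big(gc_v(g),g'c_v(g)\big)\le8\varepsilon\big(W(g)+W(g')\big).
\end{equation}

Order $T'$ by increasing spread. By Lemma~\ref{lem:cover}, some $g$ is covered by its predecessors. Apply Lemma~\ref{lem:spread} with $o_v=c_v(g)$. Together with \eqref{eq:close}, it gives
\[
W(g)\le C_1\big(1+16\varepsilon W(g)\big),
\]
so $W(g)\le2C_1$. Let $g',g''$ be two distinct predecessors of $g$; they exist because $D\ge2$. By \eqref{eq:height} and \eqref{eq:close},
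\[
\hat h\big(\{g^{-1}g',g^{-1}g''\}\big)\le64C_1\varepsilon<\varepsilon_0 .
\]
By the height gap theorem, $g^{-1}g'$ and $g^{-1}g''$ generate a virtually solvable group. Hence (ii) holds, a contradiction.\qed

\section{Statistical analysis for MTD}\label{app:sample}

We prove Theorem~\ref{thm:sample}.

\paragraph{Finitely many statistics suffice.} Consider tuples $\psi=(\psi_1,\dots,\psi_d)$ of smooth functions supported in $B(0,2R)$, with $d\le k$, such that the union of their supports has diameter at most $2R$. Put
\[
T_\psi(f)=\int A_f^{(d)}(\tau)\prod_{j=1}^d\psi_j(\tau_j)\,d\tau .
\]
For $f\in\Theta(R,P)$, the function $A_f^{(d)}$ is continuous and translation invariant, and it vanishes on tuples of diameter at least $2R$. So the numbers $T_\psi(f)$ determine it. By Theorem~\ref{thm:main}, they separate the orbits in $\Theta(R,P)$.

The class $\Theta(R,P)$ is compact in $L^1$ \cite[Chapter 3]{AFP}, and each $T_\psi$ is continuous on it. Hence there are a finite list of tuples $\psi$ and a number $\delta>0$ such that, for $f,f'\in\Theta(R,P)$,
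\begin{equation}\label{eq:margin}
\max_\psi|T_\psi(f)-T_\psi(f')|<\delta\quad\Longrightarrow\quad\operatorname{err}(f',f)<\epsilon .
\end{equation}

\paragraph{Estimating the statistics.} Extend $y$ outside the cube by independent noise of the same level. Let $Q'$ be the cube enlarged by $2R$ on each side, and put $Y_j(g)=\langle y,\psi_j\circ g^{-1}\rangle$. For each $g$, this is a Gaussian vector with known covariances $\sigma^2\langle\psi_i,\psi_j\rangle$. Let $Z(g)$ be the Wick product of $Y_1(g),\dots,Y_d(g)$ with respect to these covariances. It is a polynomial of degree $d$ whose expectation is $\prod_j\mathbb EY_j(g)$. Define
\[
\hat T_\psi=\frac1N\int_{\{g:\,g0\in Q'\}}Z(g)\,dg .
\]
The supports of distinct copies are more than $2R$ apart, so each product of means involves a single copy. By invariance of Haar measure, each copy contributes $T_\psi(f)$, whatever its pose. Thus $\mathbb E\hat T_\psi=T_\psi(f)$.

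We have $\operatorname{Var}Z(g)\le C\sigma^{2k}$, and $Z(g)$ and $Z(g')$ are independent when $|g0-g'0|>4R$. Therefore
\[
\operatorname{Var}\hat T_\psi\le\frac{C\sigma^{2k}|Q'|}{N^2}\le\frac{C\sigma^{2k}}N .
\]

\paragraph{The estimator.} Fix a dense sequence in $\Theta(R,P)$. Let $\hat f$ be its first member with $\max_\psi|T_\psi(\hat f)-\hat T_\psi|<\delta/2$, and let $\hat f=0$ if there is none. By Chebyshev's inequality, $\max_\psi|\hat T_\psi-T_\psi(f)|<\delta/2$ with probability at least $1-C\sigma^{2k}/N$. On this event such a member exists, and \eqref{eq:margin} gives $\operatorname{err}(\hat f,f)<\epsilon$.\qed

\begin{thebibliography}{99}\small

\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{AB} G. Averkov and G. Bianchi. Confirmation of Matheron's conjecture on the covariogram of a planar convex body. \emph{J. Eur. Math. Soc.} 11, 2009.

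\bibitem{BBE} A. Balanov, T. Bendory and D. Edidin. Orbit recovery under the rigid motions group. arXiv:2512.07405, 2025.

\bibitem{Band} A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.} 66, 2023.

\bibitem{BB} O. Becker and E. Breuillard. Uniform spectral gaps, non-abelian Littlewood--Offord and anti-concentration for random walks. arXiv:2512.15364, 2025.

\bibitem{Br} E. Breuillard. A height gap theorem for finite subsets of $GL_d(\overline{\Q})$ and nonamenable subgroups. \emph{Ann. of Math.} 174, 2011.

\bibitem{BH} M. Bridson and A. Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{DC} M. Domina and M. Ceriotti. Using large language models to probe the limits of atom-centered structural descriptors. arXiv:2607.26984, 2026.

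\bibitem{EMO} A. Eskin, S. Mozes and H. Oh. On uniform exponential growth for linear groups. \emph{Invent. Math.} 160, 2005.

\bibitem{FS} J. Fox and B. Sudakov. Dependent random choice. \emph{Random Structures Algorithms} 38, 2011.

\bibitem{Gro} M. Gromov. \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 1999.

\bibitem{GM} F. A. Gr\"unbaum and C. C. Moore. The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. \emph{Acta Cryst. A} 51, 1995.

\bibitem{HM} K. H. Hofmann and S. A. Morris. \emph{The Structure of Compact Groups}. De Gruyter, third edition, 2013.

\bibitem{HS} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem{MC} C. L. Mallows and J. M. C. Clark. Linear-intercept distributions do not characterize plane sets. \emph{J. Appl. Probab.} 7, 1970.

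\bibitem{Mur} B. Murphy. Group action combinatorics. arXiv:1907.13569, 2019.

\bibitem{OH} J. O'Hara. Identification of generic polygonal domains by integral-geometric invariants. arXiv:2608.02288, 2026.

\bibitem{Par} A. Parreau. Immeubles affines: construction par les normes et \'etude des isom\'etries. \emph{Contemp. Math.} 262, 2000.

\bibitem{Peb} L. Pebody. The reconstructibility of finite abelian groups. \emph{Combin. Probab. Comput.} 13, 2004.

\bibitem{PRS} L. Pebody, A. J. Radcliffe and A. D. Scott. Finite subsets of the plane are 18-reconstructible. \emph{SIAM J. Discrete Math.} 16, 2003.

\bibitem{Stu} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338, 2003.

\bibitem{Wak} P. Waksman. Plane polygons and a conjecture of Blaschke's. \emph{Adv. Appl. Probab.} 17, 1985.

\bibitem{Weh} B. A. F. Wehrfritz. \emph{Infinite Linear Groups}. Springer, 1973.

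\bibitem{YI} J. I. Yellott and G. J. Iverson. Uniqueness properties of higher-order autocorrelation functions. \emph{J. Opt. Soc. Amer. A} 9, 1992.

\end{thebibliography}
\end{document}
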